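# Optimal control of finite dimensional non-convex rate-independent systems: a one-sided rate for the viscous approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the optimal value $V_0$ of a control problem for a finite dimensional rate-independent system with the optimal value $V_\varepsilon$ of its viscous regularization. The states are parametrized balanced viscosity solutions and the controls are loads in $H^1$. The energy is linear in the load, coercive, and has a locally Lipschitz Hessian, but need not be convex. For locally Lipschitz end time objectives we prove $V_\varepsilon\le V_0+C\varepsilon^{1/7}$ without any assumption on the optimal states, which may have infinitely many degenerate jumps. The exponent improves to $1/3$ if some optimal state has no viscous jump, and to $1/2$ if some optimal state is an $H^1$ function of time. This makes a convergence theorem of Knees, Meyer and Sievers quantitative and removes its continuity hypothesis. Two examples show that no exponent above $2/5$ is valid in general, and that $V_\varepsilon$ can approach $V_0$ from below arbitrarily slowly. In that direction we prove an a posteriori bound.

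## 1 Introduction

This paper concerns the optimal control of the rate-independent system

$$0\in\partial\mathcal R(\dot z(t))+\nabla\mathcal E(z(t))-\ell(t),\qquad z(0)=z_0, \tag{RIS}$$

in $\mathbb R^n$, where the load $\ell$ is the control. The dissipation potential $\mathcal R$ is positively 1-homogeneous. The stored energy $\mathcal E$ may be non-convex, so that solutions can jump and need not be unique. We use normalized parametrized balanced viscosity (BV) solutions $(S,\hat t,\hat z)$, see [EM06, MRS12] and Definition 3.1. This concept originates from the limit $\varepsilon\searrow0$ in the uniquely solvable system

$$0\in\partial\mathcal R(\dot z(t))+\varepsilon\dot z(t)+\nabla\mathcal E(z(t))-\ell(t),\qquad z(0)=z_0. \tag{RIS$_\varepsilon$}$$

With $K:=\partial\mathcal R(0)$, the control problem and its regularization are

$$\left.\begin{aligned}V_0:=\min\ &j(\hat z(S))+\tfrac\beta2\|\ell\|_{H^1}^2\\ \text{s.t. }&(S,\hat t,\hat z)\text{ is a normalized parametrized BV solution for }\ell,\\ &\ell(0)-\nabla\mathcal E(z_0)\in K,\quad \ell(T)-\nabla\mathcal E(\hat z(S))\in K,\end{aligned}\right\}\tag{OCP}$$

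$$\left.\begin{aligned}V_\varepsilon:=\min\ &j(z(T))+\tfrac\beta2\|\ell\|_{H^1}^2\\ \text{s.t. }&z\text{ solves }(\mathrm{RIS}_\varepsilon)\text{ for }\ell,\\ &\ell(0)-\nabla\mathcal E(z_0)\in K,\quad \operatorname{dist}\big(\ell(T)-\nabla\mathcal E(z(T)),K\big)\le r_\varepsilon .\end{aligned}\right\}\tag{vOCP$_\varepsilon$}$$

Knees, Meyer and Sievers [KMS21, Theorem 6.3] proved, for $r_\varepsilon=\varepsilon^{1/8}$, that minimizers of (vOCP$_\varepsilon$) accumulate at minimizers of (OCP). They assume that some minimizer of (OCP) satisfies $\hat t'\ge\delta>0$, so that its state is Lipschitz continuous in physical time. Their theorem gives no rate.

Our main result, Theorem 6.1, is an error estimate that needs no such hypothesis. Under the assumptions of Section 2, if $j$ is locally Lipschitz, then for small $\varepsilon$

$$-C\big(\varepsilon\|\dot z^*_\varepsilon\|_\infty\big)^{1/2}\le V_\varepsilon-V_0\le C\varepsilon^{1/7}, \tag{1.1}$$

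where $z_\varepsilon^*$ is any optimal viscous state. The tolerance $r_\varepsilon$ may be zero. The exponent $1/7$ becomes $1/3$ if some optimal state has no viscous jump, and $1/2$ under the hypothesis of [KMS21]. Every feasible point of (OCP) bounds $V_0$ from above. The right inequality in (1.1) supplies a bound from below.

Two examples delimit what can be improved. The exponents $1/7$ and $1/3$ cannot be raised above $2/5$, so the order $\sqrt\varepsilon$ fails in general. Moreover, the left-hand side of (1.1) cannot be replaced by any universal rate, even for smooth $\mathcal E$ and $j$. We do not know the optimal exponents.

The proof is a quantitative reverse approximation in three steps.

1. We slow down the jumps of a BV solution. This produces an approximate solution of (RIS$_\varepsilon$).
2. We make it exact by correcting the load. In [KMS21] the correction is proportional to the state error, so its $H^1$ norm involves the derivative of that error. Our correction is instead an integral of the *future* state error, and it is found from a two-point boundary value problem.
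3. Changing the load is expensive during fast transitions. We therefore damp the correction there by a weight adapted to the size of each transition.

Several earlier works are related. Existence of optimal controls for parametrized BV solutions was shown in [KT18], and their viscous approximation is also the subject of the thesis [And25]. Reverse approximation of energetic solutions by time discretization goes back to [MR09, Rin09]. For a convex quadratic energy and a fixed load, a state error of order $\sqrt\varepsilon$ is proved in [SWW17]. We know of no earlier rate for (OCP) with a non-convex energy.

Some of our tools are borrowed. Bonaschi and Rossi [BR17] slow down jumps to construct recovery sequences for the energy-dissipation functional; their curves solve the viscous system only approximately. Our comparison of two trajectories is a variant of the uniqueness argument in [MT04]. Degree arguments are customary in shadowing theory, see e.g. [DSZ17], and Lemma 3.4 is a familiar reparametrization device, cf. [CFM03].

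**Plan of the paper.** Sections 2 and 3 contain the assumptions and the required facts on the state system. The correction of the load is constructed in Section 4 and applied to BV solutions in Section 5. Section 6 contains the main result. The two examples are given in the appendices.

## 2 Notation and standing assumptions

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $\|\cdot\|_p$ for the norm of $L^p(0,T)$, and $\|\ell\|_{H^1}^2=\|\ell\|_2^2+\|\dot\ell\|_2^2$. Generic positive constants are denoted by $C$. The following assumptions on $\mathcal E$, $\mathcal R$ and $j$ are those of [KMS21, Theorem 6.3].

**Energy.** The function $\mathcal E\in C^2(\mathbb R^n)$ has a Hessian that is Lipschitz on bounded sets, and for some $\alpha>0$

$$\mathcal E(z)\ge\alpha|z|^2-\alpha^{-1}\qquad\forall z\in\mathbb R^n. \tag{2.1}$$

For the energy $\mathcal E(z)-\langle\ell,z\rangle$, this is equivalent to the growth conditions (2.2) and (2.3) of [KMS21].

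**Dissipation.** The function $\mathcal R:\mathbb R^n\to[0,\infty]$ is proper, convex, lower semicontinuous and positively 1-homogeneous, and $\mathcal R(v)\ge c_{\mathcal R}|v|$ with $c_{\mathcal R}>0$. Thus $K$ is closed and convex and contains the ball of radius $c_{\mathcal R}$ about $0$.

Let $\Pi$ be the projection onto $K$ and put $A(w):=w-\Pi w$. The inclusion $\sigma\in\partial\mathcal R(v)$ means that $\sigma\in K$ and that $v$ is normal to $K$ at $\sigma$. Hence, for $\lambda\ge0$,

$$w\in\partial\mathcal R(v)+\lambda v\iff A(w)=\lambda v\ \text{ and }\ \mathcal R(v)=\langle\Pi w,v\rangle, \tag{2.2}$$

and in this case

$$\langle w,v\rangle=\mathcal R(v)+|v||A(w)|\ge c_{\mathcal R}|v|. \tag{2.3}$$

The conjugate of $\mathcal R_\varepsilon(v):=\mathcal R(v)+\frac\varepsilon2|v|^2$ is $\mathcal R^*_\varepsilon(w)=|A(w)|^2/(2\varepsilon)$.

**Initial state and end time.** We fix $z_0\in\mathbb R^n$ and $T>0$.

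**Data in the optimization problem.** We assume that $\beta>0$ and that $j:\mathbb R^n\to\mathbb R$ is continuous and bounded from below. The tolerances satisfy $r_\varepsilon\ge0$ and $r_\varepsilon\to0$ as $\varepsilon\searrow0$.

## 3 Analysis of the state system

### 3.1 Viscous solutions and parametrized BV solutions

We call $w:=\ell-\nabla\mathcal E(z)$ the *force*. System (RIS$_\varepsilon$) is the differential equation $\varepsilon\dot z=A(w)$ with $z(0)=z_0$. For each $\ell\in H^1(0,T;\mathbb R^n)$ it has a unique solution, which lies in $H^2$ [KMS21, Proposition 3.1]. For the limit system we use the characterization in [KMS21, Lemma 3.10] as the definition.

**Definition 3.1.** Let $(\hat t,\hat z)\in W^{1,\infty}(0,S;\mathbb R\times\mathbb R^n)$ with $\hat t'\ge0$, $\hat t(0)=0$, $\hat t(S)=T$ and $\hat z(0)=z_0$. Put
$$\hat\ell:=\ell\circ\hat t,\qquad \hat w:=\hat\ell-\nabla\mathcal E(\hat z),\qquad d:=|A(\hat w)|.$$
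The triple $(S,\hat t,\hat z)$ is a *normalized parametrized BV solution*, or briefly a *BV solution*, if for some measurable $\lambda\ge0$

$$\hat w\in\partial\mathcal R(\hat z')+\lambda\hat z',\qquad\lambda\hat t'=0,\qquad\hat t'+\mathcal R(\hat z')+d\,|\hat z'|=1\qquad\text{a.e.} \tag{3.1}$$

The connected components of $\{d>0\}$ are its *viscous jumps*.

**Theorem 3.2** ([KMS21, Theorem 3.5])**.** *Let $\varepsilon_k\searrow0$ and $\ell_k\rightharpoonup\ell$ in $H^1$, and let $z_k$ be the viscous solutions, with forces $w_k$. Let $(S_k,\hat t_k,\hat z_k)$ be the graph of $z_k$, parametrized by $s=t+\int_0^t\langle w_k,\dot z_k\rangle$ and continued constantly. Along a subsequence, $S_k\to S$ and $(\hat t_k,\hat z_k)\to(\hat t,\hat z)$ uniformly and weakly-$*$ in $W^{1,\infty}$, where $(S,\hat t,\hat z)$ is a BV solution for $\ell$. In particular, $z_k(T)\to\hat z(S)$.*

Both control problems have global minimizers [KMS21, Theorem 4.4 and Lemma 6.1]. The direct method used there for (vOCP$_\varepsilon$) applies to every $r_\varepsilon\ge0$, because the constant pair $z=z_0$, $\ell=\nabla\mathcal E(z_0)$ is feasible.

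### 3.2 A priori bounds and a change of time

**Lemma 3.3.** *The supremum norm and the length of the state of any viscous or BV solution with $\|\ell\|_{H^1}\le L$ are bounded in terms of $L$, $T$, $\alpha$, $c_{\mathcal R}$ and $\mathcal E(z_0)$.*

*Proof.* In both cases the chain rule, (2.3) and integration by parts give
$$\mathcal E(z(s))+c_{\mathcal R}\int_0^s|z'|\le\mathcal E(z_0)+\big(2\|\ell\|_\infty+\|\dot\ell\|_1\big)\sup|z|.$$
The claim follows from (2.1). □

From now on a bound $L$ for the given loads is fixed, and constants may depend on it. Replace $\mathcal E$ by $\chi\mathcal E+(1-\chi)\alpha|\cdot|^2$, where $\chi$ is a smooth cutoff with values in $[0,1]$ that equals $1$ on a large ball. This preserves (2.1) and $\mathcal E(z_0)$. By Lemma 3.3, it changes no solution whose load has norm at most $L+1$. All recovery loads in Sections 5 and 6 obey this bound for small parameters. In Sections 3–6 we may therefore assume that, for some $\Lambda\ge1$,

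$$|\nabla^2\mathcal E|\le\Lambda\quad\text{and}\quad\operatorname{Lip}(\nabla^2\mathcal E)\le\Lambda\quad\text{on }\mathbb R^n. \tag{3.2}$$

**Lemma 3.4.** *If $\|\ell\|_{H^1}\le L$, there is an absolutely continuous bijection $\phi$ of $[0,T]$ with $\dot\phi\ge1/2$ such that $\|\ell\circ\phi^{-1}\|_{H^1}\le\|\ell\|_{H^1}$ and $\|\ell\circ\phi^{-1}\|_{W^{1,\infty}}\le C$.*

*Proof.* Assume $\ell\neq0$ and define
$$M^2:=\|\ell\|_\infty^2+T^{-1}\|\dot\ell\|_2^2,\qquad q:=\max\{1,|\dot\ell|/M\},\qquad D:=\int_0^T(q-1).$$
Then $D\le\|\dot\ell\|_1/M\le T$. Put $\phi(t):=\frac T{T+D}\int_0^tq$. We have $\dot\phi\ge1/2$ and $|\dot\ell|\le2M\dot\phi$, so $\ell\circ\phi^{-1}$ is $2M$-Lipschitz. Since $|\dot\ell|^2(1-1/q)\ge M^2(q-1)$,
$$\|\ell\circ\phi^{-1}\|_{H^1}^2\le\Big(1+\frac DT\Big)\int_0^T\frac{|\dot\ell|^2}q+\int_0^Tq|\ell|^2\le\|\ell\|_{H^1}^2+D\big(T^{-1}\|\dot\ell\|_2^2+\|\ell\|_\infty^2-M^2\big).$$
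The last term is zero. □

Consider a BV solution, or the graph $(\hat t,\hat z)(s)=(s,z(s))$ of a viscous solution. Replacing $\ell$ by $\ell\circ\phi^{-1}$ and $\hat t$ by $\phi\circ\hat t$ leaves $\hat\ell$ unchanged. Next take $\phi(\hat t(s))+\int_0^s|\hat z'|$ as the new parameter. This function is absolutely continuous, and its derivative is bounded away from zero (for BV solutions, by (2.3) and (3.1)). So it has a Lipschitz inverse. Keeping the old symbols, we arrive at

$$\hat t'\ge0,\qquad\hat t'+|\hat z'|=1,\qquad S+\|\ell\|_{W^{1,\infty}}\le C. \tag{3.3}$$

We call this the *standard form*. The curve $(\hat\ell,\hat z)$ has only been reparametrized, and $\|\ell\|_{H^1}$ has not increased.

For a BV solution in standard form, (2.2) and (3.1) yield

$$\mathcal R(\hat z')=\langle\Pi\hat w,\hat z'\rangle\ \text{ a.e.},\qquad \hat t'=0\ \text{ and }\ \hat z'=A(\hat w)/d\ \text{ a.e. on }\{d>0\}. \tag{3.4}$$

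The load is locally constant on $\{d>0\}$, and $d'=0$ a.e. on $\{d=0\}$. Therefore

$$|d'|\le\Lambda|\hat z'|\quad\text{a.e.} \tag{3.5}$$

## 4 Correction of approximate viscous solutions

Fix $\varepsilon>0$ and Lipschitz functions $\tilde\ell,\tilde z:[0,T]\to\mathbb R^n$ with $\tilde z(0)=z_0$. Put $\tilde w:=\tilde\ell-\nabla\mathcal E(\tilde z)$. The *defect* of this pair is

$$g:=\mathcal R_\varepsilon(\dot{\tilde z})+\mathcal R^*_\varepsilon(\tilde w)-\langle\tilde w,\dot{\tilde z}\rangle\ge0.$$

It vanishes a.e. exactly when the pair solves (RIS$_\varepsilon$).

**Definition 4.1.** Let $m\ge1$ be Lipschitz with $m(T)=1$, and let $0\le\kappa\in L^\infty(0,T)$. The pair $(m,\kappa)$ is *admissible* if, for all $e\in H^1(0,T;\mathbb R^n)$,

$$\Lambda\int_0^T\big(m|\dot{\tilde z}|+|\dot m|\big)|e|^2\le Q(e):=\int_0^T\Big(\kappa|e|^2+\frac\varepsilon2m|\dot e|^2\Big). \tag{4.1}$$

Given such a pair and a finite number $G\ge2\int_0^Tmg$, we set
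$$b:=1/m,\qquad Y:=\big(G(\Lambda+\|\kappa\|_1)\big)^{1/2}.$$

**Proposition 4.2.** *If $(m,\kappa)$ is admissible, then the boundary value problem*

$$\begin{aligned}\varepsilon\dot z&=A\big(\tilde\ell+by-\nabla\mathcal E(z)\big),&z(0)&=z_0,\\ \dot y&=-\kappa e,&y(T)&=\Lambda e(T),\end{aligned}\qquad e:=\tilde z-z, \tag{4.2}$$

*has a Lipschitz solution with*

$$\Lambda|e(T)|^2+Q(e)\le G,\qquad \|y\|_\infty\le|y(T)|+\|\dot y\|_1\le Y. \tag{4.3}$$

*Proof.* For $\varrho\in[0,1]$ and $y_0\in\mathbb R^n$, consider the initial value problem
$$\dot e=\varrho(\dot{\tilde z}-v),\qquad\dot y=-\kappa e,\qquad e(0)=0,\quad y(0)=y_0,$$
where
$$v:=\varepsilon^{-1}A(\tilde w+\xi),\qquad\xi:=\nabla\mathcal E(\tilde z)-\nabla\mathcal E(\tilde z-e)+by.$$
The right-hand side is globally Lipschitz in $(e,y)$. Hence $F(\varrho,y_0):=y(T)-\Lambda e(T)$ is well defined and continuous. Zeros of $F(1,\cdot)$ give solutions of (4.2).

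*(i) Every zero of $F$ satisfies (4.3).* Since $\tilde w+\xi\in\partial\mathcal R_\varepsilon(v)$, strong convexity and the Fenchel–Young inequality give
$$\mathcal R_\varepsilon(\dot{\tilde z})\ge\mathcal R_\varepsilon(v)+\langle\tilde w+\xi,\dot{\tilde z}-v\rangle+\tfrac\varepsilon2|\dot{\tilde z}-v|^2,\qquad\mathcal R_\varepsilon(v)\ge\langle\tilde w,v\rangle-\mathcal R_\varepsilon^*(\tilde w).$$
Thus $\langle\xi,\dot{\tilde z}-v\rangle+\frac\varepsilon2|\dot{\tilde z}-v|^2\le g$. Multiplying by $\varrho$ and using $\varrho^2\le\varrho\le1$, we obtain

$$\langle\xi,\dot e\rangle+\tfrac\varepsilon2|\dot e|^2\le g. \tag{4.4}$$

Let $B:=\mathcal E(\tilde z-e)-\mathcal E(\tilde z)+\langle\nabla\mathcal E(\tilde z),e\rangle$. Then $|B|\le\frac\Lambda2|e|^2$ and
$$\dot B=\langle\xi-by,\dot e\rangle+\big\langle\nabla\mathcal E(\tilde z-e)-\nabla\mathcal E(\tilde z)+\nabla^2\mathcal E(\tilde z)e,\ \dot{\tilde z}\big\rangle.$$
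By (3.2), the last term is at most $\frac\Lambda2|\dot{\tilde z}||e|^2$. Together with (4.4), this yields
$$m\dot B+\langle y,\dot e\rangle+\tfrac\varepsilon2m|\dot e|^2\le mg+\tfrac\Lambda2m|\dot{\tilde z}||e|^2.$$
We integrate the first two terms by parts, using $e(0)=0$, $m(T)=1$ and $y(T)=\Lambda e(T)$. By (4.1), the result is
$$\frac\Lambda2|e(T)|^2+Q(e)\le\frac G2+\frac\Lambda2\int_0^T\big(m|\dot{\tilde z}|+|\dot m|\big)|e|^2\le\frac G2+\frac12Q(e).$$
This is the first estimate in (4.3). The second follows by applying the Cauchy–Schwarz inequality to $\Lambda|e(T)|+\int_0^T\kappa|e|$.

*(ii) Existence.* By (i), $F(\varrho,y_0)\ne0$ whenever $|y_0|=Y+1$. For $\varrho=0$ we have $e\equiv0$, so $F(0,\cdot)$ is the identity. Homotopy invariance of the Brouwer degree provides a zero of $F(1,\cdot)$. □

Next we enforce the constraints at the initial and the end time. For a small parameter $h\ge2\varepsilon$ and a fixed constant $C_0$, assume that

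$$\tilde\ell,\tilde z\text{ are constant on }[0,h]\text{ and on }[T-h,T],\qquad\tilde w(0),\tilde w(T)\in K,\qquad\|\tilde\ell\|_{W^{1,\infty}}\le C_0. \tag{4.5}$$

Put $\kappa_0:=1+h^{-1}\mathbf 1_{[T-h,T]}$.

**Proposition 4.3.** *Assume (4.5). Let $(m,\kappa)$ be admissible with $\kappa\ge\kappa_0$, and suppose that*

$$G\|b^2\kappa\|_\infty+Y^2\|\dot b\|_2^2+Y\big(1+\|\dot b\|_1\big)\le C_0h. \tag{4.6}$$

*If $h\le h_0$, there is a load $\ell_\varepsilon\in H^1$ whose viscous solution $z_\varepsilon$ and force $w_\varepsilon$ satisfy*

$$w_\varepsilon(0),w_\varepsilon(T)\in K,\qquad\|\ell_\varepsilon\|_{H^1}^2\le\|\tilde\ell\|_{H^1}^2+Ch,\qquad|z_\varepsilon(T)-\tilde z(T)|\le Ch, \tag{4.7}$$

$$\|\ell_\varepsilon-\tilde\ell\|_\infty\le Ch,\qquad\|z_\varepsilon-\tilde z\|_\infty\le C\big(h+G^{1/2}\varepsilon^{-1/4}\big). \tag{4.8}$$

*The constants $C$ and $h_0>0$ depend only on $C_0$ and the data.*

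*Proof.* Note that $G\le Y^2\le C_0^2h^2$.

*(i) Initial constraint.* Let $\rho:=Y/c_{\mathcal R}\le Ch\le1$ and $c_0(t):=-\rho(1-t/h)_+\tilde w(0)$. On $[0,h]$ we have $\dot{\tilde z}=0$ and $\tilde w+c_0\in K$. Hence $(\tilde\ell+c_0,\tilde z)$ has the same defect as $(\tilde\ell,\tilde z)$.

Apply Proposition 4.2 to this new pair. We obtain a viscous solution $z$ for the load $\tilde\ell+c$, where $c:=c_0+by$. Its force $w$ satisfies
$$w(0)=(1-\rho)\tilde w(0)+b(0)y(0)\in(1-\rho)K+\rho K=K.$$
Since $\dot c=\dot c_0-b\kappa e+\dot by$, the bounds (4.3) and (4.6) give

$$\|c\|_\infty+\|\dot c\|_1+\|\dot c\|_2^2\le Ch. \tag{4.9}$$

Moreover, $\|e\|_\infty^2\le2\|e\|_2\|\dot e\|_2\le CG\varepsilon^{-1/2}$, because $\kappa\ge1$ and $m\ge1$.

*(ii) End time constraint.* On $[T-h,T]$ we have $\dot e=-\dot z$ and $\kappa\ge1/h$. By (4.3) there is $t_1\in[T-h,T-h/2]$ with
$$h^{-1}|e(t_1)|^2+\tfrac\varepsilon2|\dot z(t_1)|^2\le2G/h.$$
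Thus $|e(t_1)|\le Ch$, and $a:=A(w(t_1))=\varepsilon\dot z(t_1)$ satisfies $|a|^2\le C\varepsilon h$.

Keep the load and the state on $[0,t_1]$. For $t\ge t_1$ define
$$w_\varepsilon(t):=\Pi w(t_1)+\Big(1-\frac{t-t_1}\varepsilon\Big)_+a,\qquad z_\varepsilon(t):=z(t_1)+\frac1\varepsilon\int_{t_1}^tA(w_\varepsilon),\qquad\ell_\varepsilon:=w_\varepsilon+\nabla\mathcal E(z_\varepsilon).$$
This is a viscous solution, and $w_\varepsilon(T)\in K$ because $\varepsilon\le h/2$. After $t_1$ the state moves by at most $|a|\le Ch$. Furthermore, $|\dot\ell_\varepsilon|\le(1+\Lambda)|a|/\varepsilon$ on $(t_1,t_1+\varepsilon)$, and $\dot\ell_\varepsilon=0$ afterwards. So (4.9) remains true for $c:=\ell_\varepsilon-\tilde\ell$. Finally,
$$\|\ell_\varepsilon\|_{H^1}^2\le\|\tilde\ell\|_{H^1}^2+2C_0\big(\|c\|_1+\|\dot c\|_1\big)+\|c\|_{H^1}^2\le\|\tilde\ell\|_{H^1}^2+Ch.\qquad□$$

**Corollary 4.4.** *Assume (4.5), $\|\dot{\tilde z}\|_\infty\le1/h$, $\|\dot{\tilde z}\|_1\le C_0$ and $\|g\|_1\le C_0h^2$. Then, for small $h$, there is a viscous solution satisfying (4.7).*

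*Proof.* The pair $m=1$, $\kappa=\kappa_0+\Lambda|\dot{\tilde z}|$ is admissible, with $\|\kappa\|_\infty\le C/h$ and $\|\kappa\|_1\le C$. For $G=2C_0h^2$, condition (4.6) holds with a larger constant. □

## 5 Reverse approximation

We first describe how a curve is slowed down. Let $(S,\hat t,\hat z,\ell)$ satisfy (3.3), and let $\tau:[0,S]\to(0,h]$ be continuous. Put
$$\vartheta:=\frac1T\Big(2h+\int_0^S\tau\Big)\le Ch,\qquad\theta(s):=h+(1-\vartheta)\hat t(s)+\int_0^s\tau.$$
For small $h$ we have $\vartheta\le1/2$, and $\theta$ is a bi-Lipschitz map of $[0,S]$ onto $[h,T-h]$. Let $\sigma$ be its inverse, continued constantly to $[0,T]$, and define

$$\tilde\ell:=\hat\ell\circ\sigma,\qquad\tilde z:=\hat z\circ\sigma. \tag{5.1}$$

**Lemma 5.1.** *The functions in (5.1) are constant on $[0,h]$ and on $[T-h,T]$, and*
$$|\dot{\tilde z}|\le\frac1{\tau\circ\sigma},\qquad\|\dot{\tilde z}\|_1\le S,\qquad\|\tilde\ell\|_{W^{1,\infty}}\le C,\qquad\|\tilde\ell\|_{H^1}^2\le\|\ell\|_{H^1}^2+Ch.$$

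*Proof.* The claims on $\tilde z$ follow from $|\hat z'|\le1$ and $\theta'\ge\tau$. We have $\tilde\ell=\ell\circ\pi$, where $\pi:=\hat t\circ\sigma$ satisfies $0\le\dot\pi\le(1-\vartheta)^{-1}$ and $|\pi(t)-t|\le Ch$. This gives the Lipschitz bound, $\|\dot{\tilde\ell}\|_2^2\le(1-\vartheta)^{-1}\|\dot\ell\|_2^2$, and $\|\tilde\ell-\ell\|_\infty\le Ch$. □

Now take a feasible point of (OCP), in standard form, and choose

$$\delta:=\varepsilon/h,\qquad\tau:=\frac\varepsilon{\max\{d,\delta\}}. \tag{5.2}$$

Then (4.5) holds. Write $\tilde d:=d\circ\sigma=|A(\tilde w)|$.

**Lemma 5.2.** *Almost everywhere in $(0,T)$,*

$$\tilde d\le\varepsilon|\dot{\tilde z}|\le\max\{\tilde d,\delta\},\qquad|\dot{\tilde d}|\le\Lambda|\dot{\tilde z}|, \tag{5.3}$$

$$2g\le\min\big\{\delta^2/\varepsilon,\ \delta|\dot{\tilde z}|,\ \varepsilon|\dot{\tilde z}|^2\big\}. \tag{5.4}$$

*Proof.* Where $\tilde d=0$, Lemma 5.1 gives $\varepsilon|\dot{\tilde z}|\le\delta$. Where $\tilde d>0$, (3.4) gives
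$$\varepsilon\dot{\tilde z}=\max\{\tilde d,\delta\}\,A(\tilde w)/\tilde d.$$
With (3.5), this proves (5.3). It also shows that $|\varepsilon\dot{\tilde z}-A(\tilde w)|\le\min\{\delta,\varepsilon|\dot{\tilde z}|\}$. Since $\mathcal R(\dot{\tilde z})=\langle\Pi\tilde w,\dot{\tilde z}\rangle$, we have $2\varepsilon g=|\varepsilon\dot{\tilde z}-A(\tilde w)|^2$, and (5.4) follows. □

During a viscous jump, $|\dot{\tilde z}|$ can be of order $1/\varepsilon$, so Corollary 4.4 does not apply. The following construction handles all jumps at once.

**Lemma 5.3.** *Let $\varepsilon=h^7$ with $h$ small. There are an admissible pair $(m,\kappa)$ with $\kappa\ge\kappa_0$ and a number $G$ with $2\int_0^Tmg\le G\le Ch^6$ such that (4.6) holds. All constants depend only on $L$ and the data.*

*Proof.* Here $\delta=h^6$.

*(i) Fast and slow cells.* Divide $[0,T]$ into intervals $I_k$ of equal length $\Delta\in[h^6/2,h^6]$, and put $L_k:=\int_{I_k}|\dot{\tilde z}|$. Call $I_k$ *fast* if $L_k>h/(8\Lambda)$, and *slow* otherwise. Since $\sum_kL_k\le S$, there are at most $C/h$ fast cells.

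By (5.3), $\min_{I_k}\tilde d\le\varepsilon L_k/\Delta\le2hL_k$, and $\tilde d$ oscillates by at most $\Lambda L_k$ on $I_k$. On a fast cell we also have $\delta\le CL_k$. Hence (5.3) gives

$$|\dot{\tilde z}|\le CL_k/\varepsilon\quad\text{a.e. on each fast cell }I_k. \tag{5.5}$$

*(ii) The weight.* For each fast cell let
$$M_k:=\frac{L_k}{h^2},\qquad m_k(t):=\min\Big\{M_k,\Big(\frac{h^2}{\operatorname{dist}(t,I_k)}\Big)^{2/3}\Big\},$$
with $m_k=M_k$ on $I_k$. Let $m$ be the pointwise maximum of $1$ and these functions. It is Lipschitz. Every fast cell meets $[h,T-h]$ and so has distance at least $h^2$ from $T$. Therefore $m(T)=1$.

We have $\sum M_k\le Sh^{-2}$, and each $m_k$ has variation at most $2M_k$. Consequently

$$\|m\|_\infty+\|\dot m\|_1\le Ch^{-2},\qquad\int_{\{m>1\}}m\le\sum_{I_k\text{ fast}}\big(M_k\Delta+6h^2\big)\le Ch. \tag{5.6}$$

Differentiating $m_k$ shows that $|\dot m|\le h^{-2}m^{5/2}\mathbf 1_{\{m>1\}}$ a.e. Thus $|\dot b|\le h^{-2}m^{1/2}\mathbf 1_{\{m>1\}}$, and (5.6) yields

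$$\|\dot b\|_1\le Ch^{-1},\qquad\|\dot b\|_2^2\le Ch^{-3},\qquad\|\dot b\|_\infty\le Ch^{-3}. \tag{5.7}$$

Also $|\dot m|/m\le Ch^{-5}$, so $\log m$ oscillates by at most $Ch$ on any cell. For small $h$ we thus have $\max_{I_k}m\le2\min_{I_k}m$ for all $k$.

*(iii) Admissibility.* Let $\nu:=|\dot{\tilde z}|$ on fast cells and $\nu:=4L_k/\Delta$ on slow cells, and set
$$\kappa:=\kappa_0+\Lambda|\dot m|+\Lambda m\nu.$$
Every $e\in H^1$ satisfies $\max_{I_k}|e|^2\le\frac2\Delta\int_{I_k}|e|^2+2\Delta\int_{I_k}|\dot e|^2$. On a slow cell this implies
$$\Lambda\int_{I_k}m|\dot{\tilde z}||e|^2\le\Lambda\int_{I_k}m\nu|e|^2+4\Lambda L_k\Delta\int_{I_k}m|\dot e|^2,$$
where $4\Lambda L_k\Delta\le h^7/2=\varepsilon/2$. On a fast cell the left-hand side equals $\Lambda\int_{I_k}m\nu|e|^2$. Summation gives (4.1).

*(iv) Verification of (4.6).* From $\|\nu\|_1\le4S$ and (5.6) we get $\|\kappa\|_1\le Ch^{-2}$. On slow cells $b\nu\le Ch^{-5}$. On fast cells (5.5) gives $b\nu\le CL_k/(\varepsilon M_k)=Ch^{-5}$. With (5.7), it follows that
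$$b^2\kappa\le\kappa_0+\Lambda|\dot b|+\Lambda b\nu\le Ch^{-5}.$$
By (5.4) and (5.6),
$$2\int_0^Tmg\le\delta S+\frac{\delta^2}\varepsilon\int_{\{m>1\}}m\le Ch^6=:G.$$
Hence $Y\le Ch^2$. Up to constants, the three terms in (4.6) are bounded by $h^6h^{-5}$, $h^4h^{-3}$ and $h^2h^{-1}$, each of which equals $h$. □

**Theorem 5.4** (Quantitative reverse approximation)**.** *For every $L>0$ there are $C,\varepsilon_0>0$ with the following property. Let $(S,\hat t,\hat z,\ell)$ be feasible for (OCP) with $\|\ell\|_{H^1}\le L$, and let $\varepsilon\le\varepsilon_0$. In each of the cases*

*(a) $\gamma=1/7$, without further assumptions,*

*(b) $\gamma=1/3$, if there is no viscous jump,*

*(c) $\gamma=1/2$, if $\hat z=z\circ\hat t$ with $z\in H^1(0,T;\mathbb R^n)$ and $\|\dot z\|_2\le L$,*

*there is a load $\ell_\varepsilon\in H^1$ whose viscous solution $z_\varepsilon$ and force $w_\varepsilon$ satisfy*

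$$w_\varepsilon(0),w_\varepsilon(T)\in K,\qquad\|\ell_\varepsilon\|_{H^1}^2\le\|\ell\|_{H^1}^2+C\varepsilon^\gamma,\qquad|z_\varepsilon(T)-\hat z(S)|\le C\varepsilon^\gamma. \tag{5.8}$$

*In case (a), there is also a continuous non-decreasing surjection $\sigma:[0,T]\to[0,S]$ with*

$$\|\ell_\varepsilon-\hat\ell\circ\sigma\|_\infty+\|z_\varepsilon-\hat z\circ\sigma\|_\infty\le C\varepsilon^{1/7}. \tag{5.9}$$

*Proof.* Pass to the standard form, put $h:=\varepsilon^\gamma$, and use (5.1) and (5.2). By Lemma 5.1, (4.7) implies (5.8).

In case (a), apply Lemma 5.3 and Proposition 4.3. Since $G^{1/2}\varepsilon^{-1/4}\le Ch^{5/4}$, estimate (4.8) gives (5.9).

In case (b), $d\equiv0$ and so $|\dot{\tilde z}|\le1/h$. By (5.4), $2\|g\|_1\le\delta S=Sh^2$, and Corollary 4.4 applies.

In case (c), $\hat z$ is constant on every interval on which $\hat t$ is constant, so (3.4) again forces $d\equiv0$. The function $\tilde z$ is the composition of $z$ with the non-decreasing $2$-Lipschitz maps $\phi^{-1}$ and $\pi$. Hence (5.4) gives $2\|g\|_1\le\varepsilon\|\dot{\tilde z}\|_2^2\le4L^2h^2$, and Corollary 4.4 applies. □

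## 6 Error estimates for the viscous optimal control problems

**Theorem 6.1** (Main result)**.** *Let the assumptions of Section 2 hold, and let $(z^*_\varepsilon,\ell^*_\varepsilon)$ be global minimizers of (vOCP$_\varepsilon$).*

*(i) If $j$ is locally Lipschitz, there are $C,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$,*

$$-C\big(\varepsilon\|\dot z_\varepsilon^*\|_\infty\big)^{1/2}\le V_\varepsilon-V_0\le C\varepsilon^\gamma \tag{6.1}$$

*with $\gamma=1/7$. One can take $\gamma=1/3$ if some minimizer of (OCP) has no viscous jump, and $\gamma=1/2$ if some minimizer has a state $\hat z=z\circ\hat t$ with $z\in H^1(0,T;\mathbb R^n)$.*

*(ii) For merely continuous $j$, we still have $V_\varepsilon\to V_0$. Every sequence $\varepsilon\searrow0$ has a subsequence along which $\ell^*_\varepsilon$ converges strongly in $H^1$ and the reparametrized states converge as in Theorem 3.2. Every weak accumulation point is a global minimizer of (OCP).*

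*Proof.* Comparison with the constant feasible pair shows that all optimal values are uniformly bounded and that all optimal loads obey a common bound $L$.

*Step 1: Upper estimate.* Apply Theorem 5.4 to a minimizer of (OCP), enlarging $L$ in case (c). The resulting pair is feasible for (vOCP$_\varepsilon$) for any $r_\varepsilon\ge0$. So (5.8) gives $\limsup V_\varepsilon\le V_0$ for continuous $j$, and the right inequality in (6.1) for locally Lipschitz $j$.

*Step 2: Convergence.* This step follows [KMS21]. Take a subsequence with $\ell^*_\varepsilon\rightharpoonup\ell^*$ along which the states converge as in Theorem 3.2, with limit $(S^*,\hat t^*,\hat z^*)$. Uniform convergence and $r_\varepsilon\to0$ show that the limit is feasible. Therefore
$$V_0\le j(\hat z^*(S^*))+\tfrac\beta2\|\ell^*\|_{H^1}^2\le\liminf V_\varepsilon\le\limsup V_\varepsilon\le V_0.$$
The limit is thus optimal and $\|\ell_\varepsilon^*\|_{H^1}\to\|\ell^*\|_{H^1}$, which gives strong convergence. Every sequence has such a subsequence, so (ii) follows.

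*Step 3: Lower estimate.* Fix $\varepsilon$. Since the optimal values are bounded, it suffices to prove $V_0\le V_\varepsilon+Ch$ for all $h>0$ below a fixed threshold that satisfy $h^2\ge\varepsilon\|\dot z_\varepsilon^*\|_\infty$.

Bring the graph of $z^*_\varepsilon$ into standard form and apply Lemma 5.1 with $\tau\equiv h$. The resulting pair satisfies $|\dot{\tilde z}|\le1/h$ and $|A(\tilde w)|\le h^2$. By (2.3), it also satisfies $\mathcal R(\dot{\tilde z})\le\langle\tilde w,\dot{\tilde z}\rangle$. With $\rho:=h^2/c_{\mathcal R}$, we have $\tilde w\in(1+\rho)K$.

Subtract $\frac\rho{1+\rho}\tilde w$ from $\tilde\ell$. This changes the load by at most $Ch$ in $W^{1,\infty}$. The new force $\tilde w/(1+\rho)$ lies in $K$, so (4.5) holds. For any viscosity $\varepsilon'\le h^3$, the defect of the new pair is
$$\mathcal R(\dot{\tilde z})+\frac{\varepsilon'}2|\dot{\tilde z}|^2-\frac{\langle\tilde w,\dot{\tilde z}\rangle}{1+\rho}\le\Big(\rho|\tilde w|+\frac{\varepsilon'}{2h}\Big)|\dot{\tilde z}|\le Ch^2|\dot{\tilde z}|.$$
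Corollary 4.4, applied with viscosity $\varepsilon'$, gives $V_{\varepsilon'}\le V_\varepsilon+Ch$ with $C$ independent of $\varepsilon'$, $\varepsilon$ and $h$. Letting $\varepsilon'\searrow0$ and using (ii) completes the proof. □

For convex energies the estimate becomes a two-sided rate. No strict convexity is needed.

**Corollary 6.2.** *If $\mathcal E$ is convex and $j$ is locally Lipschitz, then $-C\varepsilon^{1/6}\le V_\varepsilon-V_0\le C\varepsilon^{1/3}$ for small $\varepsilon$.*

*Proof.* For a feasible viscous solution, $d=|A(w)|$ satisfies $d(0)=0$ and
$$d\,\dot d=\langle A(w),\dot\ell-\nabla^2\mathcal E(z)\dot z\rangle\le d\,|\dot\ell|.$$
By Lemma 3.3, $\|d\|_1=\varepsilon\|\dot z\|_1\le C\varepsilon$ for the optimal solutions. Hence $d^{3/2}\le\frac32\|d\|_1^{1/2}\|\dot\ell\|_2\le C\sqrt\varepsilon$, which means $\varepsilon\|\dot z^*_\varepsilon\|_\infty\le C\varepsilon^{1/3}$.

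For a feasible BV solution, the same computation and (3.4) show that $d^2$ is non-increasing. So $d\equiv0$, and (6.1) holds with $\gamma=1/3$. □

**Remark 6.3.** By Proposition A.1, the supremum of the exponents for which the upper estimate holds for all admissible data lies in $[1/7,2/5]$. For problems with a minimizer free of viscous jumps, it lies in $[1/3,2/5]$. We leave the exact values open. Proposition B.1 shows that convexity cannot simply be omitted from the lower estimate of Corollary 6.2, even under the continuity hypothesis of [KMS21]. Both propositions hold for every choice of the tolerances $r_\varepsilon$ allowed in Section 2.

## A Appendix: The exponent cannot exceed 2/5

**Proposition A.1.** *For each $\gamma>2/5$ there are data as in Section 2, with $n=2$ and $j$ smooth, such that (OCP) has a minimizer without viscous jumps and $\varepsilon^{-\gamma}(V_\varepsilon-V_0)\to\infty$.*

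*Proof.* We build an energy that forces the state along a staircase with infinitely many steps.

*(i) Data.* Let $z=(x,y)$, $z_0=0$, $\beta=2$, and let $\mathcal R$ be the support function of $K=(-\infty,1]^2$. Both components of every state are then non-decreasing. Fix $s\in(1,2)$ with $2s/(3s+2)<\gamma$. For $k\ge3$ put
$$L_k:=k^{-s},\qquad a_3:=0,\qquad a_{k+1}:=a_k+10L_k,\qquad a:=\lim a_k.$$
Note that $L_k\le2L_{k+1}$.

Choose $f\in C_c^\infty((1,3)\cup(7,9))$ with $f'(2)=f'(8)=1$. Choose a smooth $\chi$ that vanishes near $0$ and equals $1$ outside $(-\frac12,\frac12)$. Define
$$\mathcal E(z):=\sum_{k\ge3}L_k^3\Big[f\Big(\frac{x-a_k}{L_k}\Big)\chi\Big(\frac{y-a_k}{L_k}\Big)+f\Big(\frac{y-a_k}{L_k}\Big)\chi\Big(\frac{x-a_{k+1}}{L_k}\Big)\Big]+\Theta(z).$$
Here $\Theta$ is smooth, vanishes near $[0,2a]^2$, and equals $|z|^2$ for large $|z|$. Each of the two series converges in $C^2$, and its terms have disjoint supports and uniformly bounded third derivatives. So $\nabla^2\mathcal E$ is Lipschitz. Finally, let $j(z):=3a^{-2}|z-(a,a)|^2$.

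The gradient $\nabla\mathcal E$ vanishes on the staircase $(a_k,a_k)\to(a_{k+1},a_k)\to(a_{k+1},a_{k+1})$, $k\ge3$. Under the load $(1,1)\cosh t/\cosh T$, the state may rest until time $T$ and then traverse the staircase with force $(1,1)$. This feasible point has no viscous jump and gives $V_0\le2\tanh T<2$.

*(ii) Optimal viscous loads.* For $t\in[0,T]$, let $u_t$ minimize the scalar $H^1$ norm subject to $u_t(t)=1$. It equals $\cosh(\cdot)/\cosh t$ to the left of $t$ and $\cosh(T-\cdot)/\cosh(T-t)$ to the right. Hence $|\dot u_t|\le1$ and
$$\|u_t\|_{H^1}^2=p(t):=\tanh t+\tanh(T-t),\qquad(u,u_t)_{H^1}=p(t)u(t)\quad\forall u\in H^1(0,T).$$
In particular, $\|u\|_{H^1}^2\ge p(t)u(t)^2$. Strict concavity gives $p(t)\ge p(0)+\min\{t,T-t\}/C$.

Let $(z,\ell)$ solve (vOCP$_\varepsilon$) with $\varepsilon$ small. By Theorem 6.1, $j(z(T))<3$, so $z(T)\in(0,2a)^2$. In $[0,2a]^2$ we have $\partial_x\mathcal E=0$ for small $x$ and $\partial_y\mathcal E=0$ for small $y$. Therefore each component $\ell_i$ exceeds $1$ at some time $t_i$, and $\|\ell_i\|_{H^1}^2>p(0)$.

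It follows that $V_\varepsilon>2p(0)$. Since $V_\varepsilon\to V_0$, we get $V_0=2p(0)$, and the staircase solution is optimal. With $\xi:=V_\varepsilon-V_0>0$,
$$j(z(T))\le\xi,\qquad\|\ell_i\|_{H^1}^2\le p(0)+\xi,\qquad\|\ell_i-u_{t_i}\|_{H^1}^2\le\xi.$$
Thus $\ell_i\le1+C\xi$, and $U:=\{\ell_1>1\}\cup\{\ell_2>1\}$ has measure at most $C\xi$. The function $q:=(\ell_1-1)_+-(\ell_2-1)_+$ vanishes outside $U$, and

$$\int_U(1+\dot q^2)\le C\xi. \tag{A.1}$$

*(iii) The state follows the staircase.* Consider $k$ with $L_k^2\ge C_1\xi$. If $C_1$ is large, then $\ell_i-L_k^2<1$ on $[0,T]$ and $x(T),y(T)>a_{k+1}$.

On the lines $x=a_k+2L_k$ and $x=a_k+8L_k$ we have $\partial_x\mathcal E=L_k^2\chi((y-a_k)/L_k)$. When the state is on such a line for the last time, the first component of the force is at least $1$. This forces $|y-a_k|<L_k/2$. By monotonicity, the same bound holds while $x$ runs from $a_k+3L_k$ to $a_k+7L_k$.

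In that region $\nabla\mathcal E=0$, so $q=\varepsilon(\dot x-\dot y)$. The integral of $q$ over this passage is therefore at least $3\varepsilon L_k$. In the same way, $|x-a_{k+1}|<L_k/2$ while $y$ runs from $a_k+3L_k$ to $a_k+7L_k$, and the integral of $q$ over that passage is at most $-3\varepsilon L_k$.

Let $J_k$ be the smallest time interval containing both passages. These intervals are disjoint, and $q$ has a zero in each of them. Hence
$$3\varepsilon L_k\le\int_{J_k}|q|\le|J_k\cap U|\int_{J_k\cap U}|\dot q|\le\Big(\int_{J_k\cap U}(1+\dot q^2)\Big)^2.$$
Take square roots and sum over $3\le k\le(C_1\xi)^{-1/(2s)}$. Since $\xi\to0$, (A.1) gives $\sqrt\varepsilon\,\xi^{-(2-s)/(4s)}\le C\xi$ for small $\varepsilon$. This means $\xi\ge\varepsilon^{2s/(3s+2)}/C$, which proves the claim. □

## B Appendix: No rate from below

**Proposition B.1.** *Let $\omega(\varepsilon)\ge0$ tend to $0$ as $\varepsilon\searrow0$. There are data as in Section 2, with $n=3$ and $\mathcal E,j\in C^\infty$, such that (OCP) has a minimizer with constant state and $V_\varepsilon\le V_0-\omega(\varepsilon)$ for all small $\varepsilon$.*

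*Proof.* A viscous jump connects two forces in $K$ at the same load. We arrange that a profitable jump narrowly violates this condition.

*(i) Data.* Let $z=(x,y,\zeta)$, $z_0=0$, and let $\mathcal R$ be the support function of $K=(-\infty,1]\times[-1,1]^2$. Then $x$ is non-decreasing along every solution. Choose smooth functions as follows:

- $\chi:\mathbb R\to[0,1]$ vanishes for $x\le\frac13$ and equals $1$ for $x\ge\frac23$.
- $\psi:\mathbb R\to[0,2]$ is supported in $(\frac14,\frac34)$ and equals $2$ on $[\frac13,\frac23]$.
- $\varphi:\mathbb R^3\to[0,1]$ is supported in $(\frac23,2)\times(-2,2)^2$ and equals $1$ on $\{1\}\times[0,1]^2$.
- $\mu:\mathbb R\to[0,1]$ vanishes exactly on $(-\infty,0]$. It is specified further in (iii).

Fix $P$ with $3P/16\ge1+2\sup|\chi'|+\sup|\psi'|$, and set
$$F(z):=-x-P\Big(\frac{x^2}2-\frac{x^3}3\Big)-y+2\chi(x)y-\zeta\psi(x),\qquad\mathcal E_\mu(z):=F(z)+\chi(x)\int_0^y\mu+\Theta(z).$$
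Here $\Theta\ge0$ is smooth, equals $|z|^4$ for large $|z|$, and vanishes on the ball of radius $4+2\max_{\operatorname{supp}\varphi}|F|$. In this ball, the force satisfies

$$w_2=\ell_2+1-\chi(x)\big(2+\mu(y)\big),\qquad w_3=\ell_3+\psi(x). \tag{B.1}$$

Let $j(z):=-y\varphi(z)\ge-2$. Take $\beta$ so large that $\frac\beta2\|\ell\|_{H^1}^2\le2$ implies $\|\ell\|_\infty\le\frac12$.

*(ii) For the energy $\mathcal E_\mu$, we have $V_0=0$.* The pair $z=0$, $\ell=0$ is feasible and has value $0$. Suppose that some feasible point has a negative value. Then $\|\ell\|_\infty\le\frac12$, $\hat z(S)\in\operatorname{supp}\varphi$ and $y(S)>0$. By (2.3),
$$(\mathcal E_\mu\circ\hat z)'=\langle\hat\ell-\hat w,\hat z'\rangle\le-\tfrac12|\hat z'|.$$
Since $\mathcal E_\mu(0)=0$ and $\mathcal E_\mu\ge F$, the path stays in the ball where (B.1) holds.

Whenever $x\in[\frac13,\frac23]$, we have $\hat w_3\ge\frac32$ and thus $d>0$. As $d(0)=d(S)=0$, some viscous jump $(s_-,s_+)$ satisfies $x(s_-)<\frac13$ and $x(s_+)>\frac23$. The load is constant on this jump, and $\hat w(s_\pm)\in K$. By (B.1),
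$$\mu(y(s_+))\le\hat\ell_2(s_+)=\hat\ell_2(s_-)\le0,$$
so $y(s_+)\le0$. After $s_+$ we have $\hat w_2\le-\frac12$, which implies $y'\le0$. This contradicts $y(S)>0$.

*(iii) Viscous competitors.* First consider the energy $\mathcal E_0$, obtained by omitting $\mu$, with zero load. For each $\eta\in(0,1]$ we describe a feasible BV solution.

At time $0$, the state slides to $(0,\eta,0)$ with force $(1,1,0)$. It then follows the graph $(x,\eta,\zeta(x))$, $0\le x\le1$, where
$$\frac{d\zeta}{dx}=\frac{(\psi(x)-1)_+}{Px(1-x)-2\eta\chi'(x)+\zeta\psi'(x)},\qquad\zeta(0)=0.$$
The denominator is $w_1-1$. On $[\frac14,\frac34]$ it is at least $1$ as long as $0\le\zeta\le1$. Elsewhere in $(0,1)$ it is positive and the numerator vanishes. Hence $0\le\zeta\le\frac12$.

Since $|w_2|\le1$ along the graph, its tangent is a positive multiple of $A(w)$. It is therefore a viscous jump. It ends with force $(1,-1,0)\in K$ at a point where $j=-\eta$, and the state rests there until time $T$.

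Choose a continuous, strictly increasing function $\eta(\varepsilon)$ with $\eta(0)=0$ and $\eta(\varepsilon)\ge2\omega(\varepsilon)+\varepsilon^{1/8}$ for small $\varepsilon$. The constants in Theorem 5.4(a) do not depend on $\eta$. For the energy $\mathcal E_0$ and small $\varepsilon$, that theorem provides viscous solutions with initial and final force in $K$ and
$$\|\ell_\varepsilon\|_{H^1}^2\le C\varepsilon^{1/7},\qquad j(z_\varepsilon(T))\le-\eta(\varepsilon)+C\varepsilon^{1/7},\qquad y_\varepsilon\le2\eta(\varepsilon).$$
The viscous equation also gives $\|\dot z_\varepsilon\|_\infty\le C/\varepsilon$.

Now choose $\mu$ so flat that $\mu+|\mu'|\le\varepsilon^2$ on $[0,2\eta(\varepsilon)]$ for all small $\varepsilon$. A series of bump functions with sufficiently small positive coefficients has this property. Then $c_\varepsilon:=\nabla(\mathcal E_\mu-\mathcal E_0)(z_\varepsilon)$ satisfies $\|c_\varepsilon\|_{H^1}\le C\varepsilon$.

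With the energy $\mathcal E_\mu$ and the load $\ell_\varepsilon+c_\varepsilon$, the state $z_\varepsilon$ has the same force as before. This pair is therefore feasible for (vOCP$_\varepsilon$), and
$$V_\varepsilon\le-\eta(\varepsilon)+C\varepsilon^{1/7}\le-\omega(\varepsilon)=V_0-\omega(\varepsilon)$$
for all small $\varepsilon$. □
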